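\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\pr}[1]{\mbox{\rm Pr}\left(#1\right)}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}

\title{One-Message Key Distribution Based on Field Inversion for Additive Noise and an Active Adversary, with a Lower Bound on the Entropy Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study key distribution against an active adversary when a uniform $k$-bit string reaches all parties through additive noises. The noises are independent of the string, but they may have memory and their law may be unknown. We assume that the legal strings differ by an element of a set $\cB$, and that Alice's string $X$ has min-entropy $h$ given this difference and the adversary's data.

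We construct a one-message protocol with no seed, initial key or private randomness. Alice sends $r$ linear check bits, enough to correct $\cB$, and a few bits of $X^{-1}\in GF(2^k)$. Further bits of $X^{-1}$ are the key. For Shannon leakage $I$ and deception probability $P_d\le1/4$, the key has at least $h-r-\log(1/P_d)-\log(1/I)-6$ bits, provided that $|\cB|\le2^{(1/2-\delta)k}$ and $h-r\ge10\delta^{-1}\log(4/P_d)+\log k$. In particular the condition $h>k/2$, which one-message protocols need for general weak sources, disappears.

We also prove that no one-message protocol for these sources that resists impersonation yields more than $h-\log|\cB|-\log(1/P_d)-\log(1/I)+12$ bits. This bound assumes $\log|\cB|\le h\le k-4$, $I\le10^{-3}$, failure probability at most $1/16$ and a key of at least four bits. Where both results apply and $|\cB|=2^r$, the protocol is optimal to within 18 bits.

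Deception is measured before the key is used. A randomized variant with a larger loss resists deception even after the key is disclosed.
\end{abstract}

\section{Introduction}

Two users who hold noisy copies of a random string can turn them into an unconditionally secure key by public discussion~\cite{maurer,ac}. If the adversary can alter the discussion, the same strings have to authenticate it. Maurer and Wolf~\cite{mw} determined when this is possible for memoryless sources.

Yakovlev, Korzhik, Morales-Luna and Bakaev~\cite{ykmb}, continuing~\cite{ykm}, computed the cost at finite length for binary symmetric channels (BSC). Much of it is due to the seed of the privacy amplification procedure. Their $\alpha$-protocols transmit and authenticate the seed, their $\beta$-protocols cut it out of the shared strings, and their hybrid protocols first generate a separate authentication key. They found that the shorter seed of Trevisan's extractor makes it preferable to hashing only for keys longer than about $10^5$ bits. We ask how much of this cost is necessary.

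When the adversary's uncertainty is described only by a min-entropy $h$, a one-message protocol of this kind is called a {\em robust fuzzy extractor}. For strings of length $k$ the situation is as follows:
\begin{itemize}
\item without a trusted setup, the constructions of Dodis, Kanukurthi, Katz, Reyzin and Smith~\cite{dkkrs} give keys shorter than $2h-k$, and the authenticator of~\cite{pjs} for memoryless sources also needs $h>k/2$;
\item for general sources $h>k/2$ is necessary, as shown by Dodis and Wichs~\cite{dw};
\item smaller $h$ can be handled with a random oracle~\cite{bdkos}, with a trusted common random string~\cite{cdfpw}, or by giving up the single message~\cite{rw,dw}.
\end{itemize}

We keep one feature of the model in~\cite{ykmb}: the distributed string is uniform and the noises are added to it. This is what makes a piece of the string usable as a seed in the $\beta$-protocols. It also makes the adversary's whole observation uniform and independent of the noises. That observation can serve as a seed, although the legal users never see it.

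The results of this paper are the following.
\begin{enumerate}
\item We give an explicit deterministic protocol for additive noise of unknown law (Theorems~\ref{th.gen} and~\ref{th.main}). Let the legal strings differ by a pattern from a set $\cB$ corrected by $r$ linear check bits, and let $h$ be measured given this pattern. Then the entropy loss $h-\ell$, where $\ell$ is the key length, is at most $r+\log(1/P_d)+\log(1/I)+6$. We need $|\cB|\le2^{(1/2-\delta)k}$ and $h-r$ at least of order $\delta^{-1}\log(1/P_d)+\log k$, but $h/k$ may be arbitrarily small.
\item Under restrictions of the same form, a randomized variant stays secure when the adversary learns the key before she forges. It loses $r+O(\delta^{-1}\log(k/P_d)+\log(1/I))$ bits (Theorem~\ref{th.post}).
\item For the same sources, every one-message protocol that resists impersonation loses at least $\log|\cB|+\log(1/P_d)+\log(1/I)-12$ bits, apart from the extreme parameter values excluded in Theorem~\ref{th.low}. So the costs of error correction, authentication and secrecy add up, and none can be hidden inside another.
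\item For BSC's with legal disagreement probability below $0.11$ and an adversary noisier than both users, the deterministic protocol reaches the one-way key capacity (Theorem~\ref{th.bsc}).
\end{enumerate}

Several ideas are borrowed. The protocol has the shape of the random oracle construction in~\cite{bdkos}, with inversion in place of the oracle. The nonlinearity of inversion was brought into cryptography by Nyberg~\cite{nyberg}, and translates of highly nonlinear maps are known to give authentication codes~\cite{cds}. Our secrecy lemma is a Fourier estimate of the kind used by Dodis and Smith~\cite{ds}. Against a passive adversary, seeds have been removed before for particular channels, for instance in~\cite{cher,bt}. The combination of high moments with Weil's bound is classical in number theory, and related arguments for extractors appear in~\cite{raz,dlwz}. The term $\log(1/I)$ of the lower bound corresponds to the entropy loss bound of Radhakrishnan and Ta-Shma~\cite{rt}, who also test against a randomly chosen source. To our knowledge, the authentication guarantee without setup below entropy rate $1/2$ and the three-term lower bound are new.

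Section~\ref{sc.2} presents the model and two lemmas on inversion. Section~\ref{sc.3} states and evaluates the protocols. Section~\ref{sc.4} proves the lower bound. Section~\ref{sc.5} returns to the BSC's and the numerical requirements of~\cite{ykmb}, and Section~\ref{sc.6} gives the conclusions.

\section{Notions and procedures used in the protocols}\label{sc.2}

Logarithms are binary and all random variables take finitely many values. We identify $\{0,1\}^k$ with $\F=GF(2^k)$ through a basis, assume $k\ge5$, and put $0^{-1}=0$. The first $m$ bits of $x$ are written $\lfloor x\rfloor_m$, the Hamming weight is $|x|$, and $g$ is the binary entropy function. The conditional min-entropy is
$$H_\infty(N|W)=-\log\sum_w\max_n\pr{N=n,W=w}.$$
Further conditioning on a variable with $2^b$ values lowers it by at most $b$~\cite{dors}.

\subsection{Source model and efficiency criteria}

In the initialization phase Alice (A), Bob (B) and Eve (E) receive
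$$X=S+N_A,\qquad Y=S+N_B,\qquad Z=S+N_E,$$
where $S$ is uniform on $\F$. Eve also receives side information $\Omega$. The source is {\em additive} if $(N_A,N_B,N_E,\Omega)$ is independent of $S$. Besides BSC's, this covers burst noise, erasures at Eve, and reliability information at the output of a symmetric channel. It also covers an adversary who observes any linear function of $S$: take $N_E$ uniform on its kernel.

Put
$$D=X+Y,\qquad N=X+Z.$$
Each of $X,Y,Z$, taken alone, is uniform and independent of $(D,N,\Omega)$, and this triple can have any law. A {\em noise event} is an event $\cG$, possibly on an enlarged probability space, such that $(D,N,\Omega,\one_{\cG})$ is independent of $Z$. Its complement is $\overline{\cG}$.

For a nonempty $\cB\subseteq\F$ and $h\le k$, let $\cS(\cB,h)$ be the class of additive sources with
$$\pr{D\in\cB}=1,\qquad H_\infty(N|D,\Omega)\ge h.$$
The last entropy equals $H_\infty(X|Z,D,\Omega)$.

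In a {\em one-message protocol}, A computes from $X$ a message $F$ and a key $K_A\in\{0,1\}^\ell$. From $Y$ and the received message, B computes a key $K_B$ or rejects. Private coins are allowed. We use the criteria of~\cite{ykmb} in the following form:
\begin{description}
\item[$P_e$:] the probability that B rejects or obtains $K_B\ne K_A$ when E is passive. It covers both disagreement and false rejection.
\item[$I$:] the leakage $\ell-H(K_A|Z,\Omega,F)$. It bounds both Eve's Shannon information and the nonuniformity of the key.
\item[$P_d$:] the largest success probability of an {\em impersonation}, where B accepts a message made from $(Z,\Omega)$, or of a {\em substitution}, where B accepts a message $F'\ne F$ made from $(Z,\Omega,F)$.
\end{description}
Admissible values carry the superscript {\em adm} and lie in $(0,1]$. Eve's computing power is unlimited.

\subsection{Error correction}

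The protocols use a linear check map $C:\F\to\{0,1\}^r$ that {\em corrects} $\cB$, meaning that $C$ is injective on $\cB$. For each $c$ there is then at most one $X'\in Y+\cB$ with $C(X')=c$, and finding it is syndrome decoding. Always $|\cB|\le2^r$. Equality holds when $\cB$ is the full set of coset leaders of a linear code of redundancy $r$.

\subsection{Known results on character sums and hashing}

Let $\psi(x)=(-1)^{{\rm Tr}(x)}$. The characters of $\lfloor x\rfloor_m$ are the functions $\psi(ax)$, with $a$ in an $m$-dimensional subspace $\Lambda_m\subseteq\F$.

\begin{thm}[Weil bounds, see~\cite{mm}]\label{th.weil}
If $a\ne0$, then $\left|\sum_{x\ne0}\psi(a/x+bx)\right|\le2\cdot2^{k/2}$ for all $b$. If $s\ge1$, the $e_1,\ldots,e_s$ are distinct and the $a_1,\ldots,a_s$ are nonzero, then
$$\Big|\sum_{z\notin\{e_1,\ldots,e_s\}}\psi\Big(\sum_{i=1}^s\frac{a_i}{z+e_i}\Big)\Big|\le(2s-2)2^{k/2}+1.$$
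\end{thm}

Restoring the $s$ omitted points gives, for uniform $z$,
\begin{equation}
\Big|\Ex_z\,\psi\Big(\sum_{i=1}^sa_i(z+e_i)^{-1}\Big)\Big|\le2s\,2^{-k/2}.\label{eq.weil}
\end{equation}
Indeed $s+1\le2\cdot2^{k/2}$ when $s\le2^{k/2}$, and for larger $s$ the bound is trivial.

\begin{thm}[see~\cite{bbcm}]\label{th.bbcm}
If $\sigma$ is uniform on $\F$ and independent of $(X,W)$, then
$\ell-H(\lfloor\sigma X\rfloor_\ell\,|\,\sigma,W)\le2^{\ell-H_\infty(X|W)}/\ln2$.
\end{thm}

\subsection{Privacy amplification based on inversion}

\begin{lemma}\label{lm.pa}
Let $N$ have distribution $\mu$ on $\F$, and let $Z$ be uniform and independent of $N$. For $m\le k$,
$$m-H\left(\lfloor(Z+N)^{-1}\rfloor_m\,\big|\,Z\right)\le2^{m+3}\max_n\mu(n).$$
\end{lemma}

{\em Proof.} Let $\mu_z$ be the distribution of $\lfloor(z+N)^{-1}\rfloor_m$, and put $\Phi_a(z)=\sum_n\mu(n)\psi(a(z+n)^{-1})$. Shannon entropy is at least collision entropy, so Parseval's identity on $\{0,1\}^m$ gives
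$$m-H(\mu_z)\le\log\Big(1+\sum_{a\in\Lambda_m\setminus\{0\}}\Phi_a(z)^2\Big)\le\frac1{\ln2}\sum_{a\in\Lambda_m\setminus\{0\}}\Phi_a(z)^2.$$
The function $\Phi_a$ is the convolution of $\mu$ with $\psi(ax^{-1})$. For $a\ne0$, Theorem~\ref{th.weil} bounds every Fourier coefficient $\Ex_x\psi(ax^{-1}+bx)$ in absolute value by $(2+2^{-k/2})2^{-k/2}$. Parseval's identity on $\F$ now gives
$$\Ex_z\Phi_a(z)^2\le(2+2^{-k/2})^2\sum_n\mu(n)^2\le5\max_n\mu(n).$$
It remains to sum over $a$ and to note that $5/\ln2<8$. \hfill$\Box$

\subsection{Authentication based on inversion}

By changing the check bits, Eve can steer Bob towards exponentially many wrong strings, and she chooses among them after seeing $Z$. All these choices must fail for the same value of $Z$. We therefore use high moments.

\begin{lemma}\label{lm.mom}
Let $\mu\ge0$ be a function on $\F^2$ of total mass at most $1$, with $\sum_n\mu(n,n')\le\theta$ for every $n'$. Let $a,b\in\F$ with $b\ne0$. Assume that $a=0$ or that the two marginals of $\mu$ have disjoint supports. Then
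\begin{equation}
\Phi(z)=\sum_{n,n'}\mu(n,n')\,\psi\left(a(z+n)^{-1}+b(z+n')^{-1}\right)\label{eq.phi}
\end{equation}
satisfies $\Ex_z\Phi(z)^{2j}\le(j\theta)^j+8j\,2^{-k/2}$ for every integer $j\ge1$.
\end{lemma}

{\em Proof.} The moment is the sum over all tuples $(n_i,n_i')_{i=1}^{2j}$, with weights $\prod_i\mu(n_i,n_i')$, of
\begin{equation}
\Ex_z\,\psi\Big(\sum_{i=1}^{2j}\left[a(z+n_i)^{-1}+b(z+n_i')^{-1}\right]\Big).\label{eq.term}
\end{equation}
Suppose that every value occurs an even number of times among the $n_i'$. Then some perfect matching of the indices joins only equal values. There are $1\cdot3\cdots(2j-1)\le j^j$ matchings, and the tuples that fit a given one have weight at most $\theta^j$. These tuples contribute at most $(j\theta)^j$.

In every other tuple some value $e$ occurs an odd number of times among the $n_i'$. Either $a=0$ or $e$ is none of the $n_i$, so after collecting terms $(z+e)^{-1}$ has coefficient $b\ne0$. Thus~(\ref{eq.weil}) applies with $1\le s\le4j$ and bounds~(\ref{eq.term}) by $8j\,2^{-k/2}$. These tuples have total weight at most $1$. \hfill$\Box$

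\section{Protocols based on inversion}\label{sc.3}

\subsection{Description of the protocols}

Fix integers $\tau\ge0$ and $\ell\ge1$ with $\tau+\ell\le k$. Let $T(x)$ be the first $\tau$ bits of $x^{-1}$ and $K(x)$ the next $\ell$ bits. As in~\cite{ykmb}, the letter $\beta$ marks a protocol that transmits no seed and the letter $\alpha$ one that does.

\paragraph{$\beta_{inv}$-protocol}
\begin{enumerate}
\item A sends $(C(X),T(X))$ and keeps $K_A=K(X)$.
\item On receiving $(c',t')$, B looks for $X'\in Y+\cB$ with $C(X')=c'$.
\item B rejects if there is no such string or if $T(X')\ne t'$. Otherwise he keeps $K_B=K(X')$.
\end{enumerate}
Apart from error correction, each user performs one field inversion.

\paragraph{$\alpha_{inv}$-protocol}
Here $\tau=2u$, and $T(x)$ is read as a pair $(t_1,t_2)\in GF(2^u)^2$.
\begin{enumerate}
\item A draws a uniform $\sigma\in\F$ and cuts it, padded with zeros, into blocks $\sigma_1,\ldots,\sigma_{\lceil k/u\rceil}\in GF(2^u)$.
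\item With $(t_1,t_2)=T(X)$, she computes the usual polynomial authenticator $w=t_1+\sum_i\sigma_it_2^i$. She sends $(C(X),\sigma,w)$ and keeps $K_A=\lfloor\sigma X\rfloor_\ell$.
\item On receiving $(c',\sigma',w')$, B finds $X'$ as above and verifies $(\sigma',w')$ with $T(X')$. If both steps succeed he keeps $K_B=\lfloor\sigma'X'\rfloor_\ell$, and otherwise he rejects.
\end{enumerate}

\subsection{Performance of the protocols}

The first theorem holds for every additive source. For a noise event $\cG$, put
\begin{equation}
\gamma=\sum_{\omega,c}\max_{e\in\F}\pr{\Omega=\omega,\ C(N)=c,\ e\in N+D+\cB,\ \cG}.\label{eq.gamma}
\end{equation}
This is the largest probability that $\cG$ occurs and Eve, knowing $(Z,\Omega,C(X))$, names a string of $Y+\cB$. Its negative logarithm is a form of fuzzy min-entropy~\cite{frs,pjs}. We set $\rho=\log|\cB|$ if $D$ is a function of $\Omega$, and $\rho=r$ otherwise.

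\begin{thm}\label{th.gen}
Let $C$ correct $\cB$. For every additive source the $\beta_{inv}$-protocol has $P_e\le\pr{D\notin\cB}$, and the following statements hold.
\begin{itemize}
\item[(a)] If $\cG$ is a noise event with $\sum_\omega\max_n\pr{N=n,\Omega=\omega,\cG}\le2^{-h}$, then
$$I\le\ell\,\pr{\overline{\cG}}+2^{\ell+\tau+r+3-h}.$$
\item[(b)] If $\cG$ is a noise event that implies $D\in\cB$, then for every integer $j\ge1$
$$P_d\le\pr{\overline{\cG}}+2^{-\tau}+2^{\tau+\frac{\rho+2\tau}{2j}}\left(\sqrt{j\gamma}+3\cdot2^{-\frac k{4j}}\right).$$
\item[(c)] If in (b) we have $0<\delta\le\frac12$, $\rho\le(\frac12-\delta)k$, $3\le\tau\le\delta k/8$ and $\gamma\le2^{-10\tau/\delta}/k$, then $P_d\le\pr{\overline{\cG}}+2^{1-\tau}$.
\end{itemize}
\end{thm}

{\em Proof.} If $D\in\cB$ and the check bits are unchanged, then $X'=X$. This gives the bound on $P_e$. In the rest of the proof we use $C(X)=C(Z)+C(N)$.

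(a) The variable $V=(\Omega,C(N),\one_{\cG})$ is such that $(V,N)$ is independent of $Z$, and Eve's view is a function of $(Z,V,T(X))$. So $I$ is at most the average over $v$ of
$$\ell-H(K(X)|Z,T(X),V=v)\ \le\ \ell+\tau-H(T(X),K(X)|Z,V=v).$$
For values $v$ outside $\cG$ we bound the left side by $\ell$. For the other values we apply Lemma~\ref{lm.pa} to the right side. Their total contribution is at most
$$2^{\ell+\tau+3}\sum_{\omega,c}\max_n\pr{N=n,\Omega=\omega,C(N)=c,\cG}\le2^{\ell+\tau+3+r-h}.$$

(b) Now let $V=(\Omega,C(N))$. We reveal $V$ to Eve, assume without loss that she is deterministic, and fix a value $v=(\omega,c)$. Write her check string as $c'=C(Z)+s$. Let $N_s$ be the element of $N+D+\cB$ with $C(N_s)=s$, if there is one. Bob's candidate is then $X'=Z+N_s$, and $N_s$ depends only on $s$ and the noises. Define
$$\mu_s(n,n')=\pr{N=n,\ N_s\mbox{ exists and equals }n',\ \cG\mid V=v}.$$
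The second marginal of $\mu_s$ is bounded by
$$\gamma_v=\max_e\pr{e\in N+D+\cB,\ \cG\mid V=v},$$
and the average of $\gamma_v$ over $v$ is $\gamma$. For $s\ne c$ the two marginals have disjoint supports, since $C(n)=c$ and $C(n')=s$. At most $2^\rho$ of the $\mu_s$ are nonzero, because $N_s$ exists only for $s\in c+C(D)+C(\cB)$.

Let $\Phi_{s,a,b}$ be the function~(\ref{eq.phi}) formed with $\mu_s$. Let $M(z)$ be the maximum of $|\Phi_{s,a,b}(z)|$ over all $s$ and all $a,b\in\Lambda_\tau$ such that $b\ne0$ and either $s\ne c$ or $a=0$. (An empty maximum is $0$.) We bound $M^{2j}$ by the sum of the $\Phi_{s,a,b}^{2j}$ and apply Lemma~\ref{lm.mom}. As $(8j)^{1/(2j)}<3$, this gives
\begin{equation}
\Ex_zM(z)\le\left(\Ex_zM(z)^{2j}\right)^{\frac1{2j}}\le2^{\frac{\rho+2\tau}{2j}}\left(\sqrt{j\gamma_v}+3\cdot2^{-\frac k{4j}}\right).\label{eq.M}
\end{equation}

Next fix also $Z=z$, which does not change the law of the noises. A substitution maps each observed tag $t$ to a pair $(s,t')$. On $\cG$ it fails if $s=c$, since then $X'=X$ and $t'\ne t$. If $s\ne c$, the probability that $\cG$ occurs, the tag is $t$ and B accepts equals
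$$\sum_{n,n'}\mu_s(n,n')\,\one\{T(z+n)=t\}\,\one\{T(z+n')=t'\}=2^{-2\tau}\sum_{a,b\in\Lambda_\tau}\pm\Phi_{s,a,b}(z),$$
where both indicators have been expanded in characters. The terms with $b=0$ add up to
$$2^{-\tau}\sum_{n,n'}\mu_s(n,n')\one\{T(z+n)=t\}\le2^{-\tau}\pr{T(z+N)=t\mid V=v}.$$
The other terms add up to at most $M(z)$. Summing over $t$, the probability of $\cG$ together with a successful substitution is at most $2^{-\tau}+2^\tau M(z)$.

An impersonation uses a single pair $(s,t')$, possibly with $s=c$. Only the second indicator is present, so only $a=0$ occurs, and the bound is $2^{-\tau}+M(z)$. We average over $z$ by~(\ref{eq.M}), and over $v$ by concavity of the square root. This proves (b).

(c) Take $j=\lfloor\delta k/(8\tau)\rfloor\ge1$, so that $\delta k/(16\tau)\le j\le\delta k/(8\tau)\le k/4$. Since $\rho+2\tau\le k/2-3\delta k/4$, we have
$$\frac{\rho+2\tau}{2j}\le\frac{4\tau}\delta,\qquad\frac{\rho+2\tau}{2j}-\frac k{4j}\le-3\tau.$$
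The last term in (b) is therefore at most $2^{\tau-\tau/\delta}\sqrt{j/k}+3\cdot2^{-2\tau}\le2^{-\tau-1}+2^{-\tau-1}$. \hfill$\Box$

\begin{rmk}
Some condition on $\gamma$ is unavoidable, whatever public functions $T$ and $K$ are used. Suppose that Eve names a string of $Y+\cB$. If it is $X$, she knows the key. If not, its check bits and tag form a false message that B accepts.
\end{rmk}

\begin{thm}\label{th.main}
Let $0<\delta\le\frac12$, and let $C$ correct a set $\cB$ with $|\cB|\le2^{(1/2-\delta)k}$. Let $P_d^{adm}\le\frac14$, and put
$$\tau=\left\lceil\log\frac1{P_d^{adm}}\right\rceil+1,\qquad\ell=\left\lfloor h-r-\tau-3-\log\frac1{I^{adm}}\right\rfloor.$$
If $\ell\ge1$ and $r+10\tau/\delta+\log k\le h\le k$, then for every source in $\cS(\cB,h)$ the $\beta_{inv}$-protocol has $P_e=0$, $I\le I^{adm}$ and $P_d\le2^{1-\tau}\le P_d^{adm}$. Its key length satisfies
\begin{equation}
\ell>h-r-\log\frac1{P_d^{adm}}-\log\frac1{I^{adm}}-6.\label{eq.ach}
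\end{equation}
\end{thm}

{\em Proof.} We include $D$ in $\Omega$, which only helps Eve and makes $\rho=\log|\cB|$. Let $\cG$ be the sure event. Theorem~\ref{th.gen} gives $P_e=0$ and, by (a), $I\le I^{adm}$.

In the event in~(\ref{eq.gamma}), the string $e+N+D$ lies in $\cB$ and has check value $C(e)+c+C(D)$. Hence it is determined by $(\omega,c,e)$, and so is $N$. It follows that
\begin{equation}
\gamma\le2^r\sum_\omega\max_n\pr{N=n,\Omega=\omega}\le2^{r-h}.\label{eq.gclass}
\end{equation}
The assumption on $h$ gives both $\gamma\le2^{-10\tau/\delta}/k$ and $\tau\le\delta k/10$, and $\tau\ge3$ by its definition. So (c) applies. Finally,~(\ref{eq.ach}) follows from $\tau<\log(1/P_d^{adm})+2$. \hfill$\Box$

\begin{rmk}
Suppose that $D\in\cB$ but only $H_\infty(N|\Omega)\ge h$ is known. Part (a) is unaffected, and $H_\infty(N|D,\Omega)\ge h-\log|\cB|$. So Theorem~\ref{th.main} holds with the same key length once $h\ge r+\log|\cB|+10\tau/\delta+\log k$.
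\end{rmk}

If Alice may use her key before Bob receives the message, Eve should be given $K_A$ before she forges. This is the post-application robustness of~\cite{dkkrs}, and the second protocol provides it.

\begin{thm}\label{th.post}
Let $\delta$, $C$ and $\cB$ be as in Theorem~\ref{th.main}. Let $h\le k$, $\tau=2u\ge4$ and $1\le\ell\le h-r-10\tau/\delta-\log k$. For every source in $\cS(\cB,h)$ the $\alpha_{inv}$-protocol has
$$P_e=0,\qquad I\le2^{\ell+\tau+r+1-h},\qquad P_d\le(k+3)2^{-u},$$
and the last bound holds even if E is given $K_A$.
\end{thm}

{\em Proof.} Correctness is clear. The message is a function of $(C(X),T(X),\sigma)$, so Theorem~\ref{th.bbcm} with $W=(Z,\Omega,C(X),T(X))$ bounds $I$.

Put $\Omega'=(\Omega,D,\sigma,\lfloor\sigma N\rfloor_\ell)$. With this side information the source belongs to $\cS(\cB,h-\ell)$, and Eve can compute $K_A=\lfloor\sigma Z\rfloor_\ell+\lfloor\sigma N\rfloor_\ell$. By~(\ref{eq.gclass}) and Theorem~\ref{th.gen}(c), the $\beta_{inv}$-protocol has deception probability at most $2^{1-2u}$ on this source.

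Let $p$ be the probability of success by an impersonation, or by a substitution that changes the check bits. Each pair $(\sigma',w')$ is valid for exactly $2^u$ values of $T(X')$. Sending $c'$ with a uniformly chosen one of these values deceives the $\beta_{inv}$-protocol with probability $p2^{-u}$. Hence $p\le2^{1-u}$.

A substitution that keeps the check bits has $X'=X$, so it can succeed only with $\sigma'\ne\sigma$. Apply Theorem~\ref{th.gen}(a) with an empty tag and key length $\tau$:
$$\tau-H(T(X)|Z,\Omega',C(X))\le2^{\tau+r+3-h+\ell}\le2^{3-19\tau}.$$
By Pinsker's inequality, replacing $T(X)$ with an independent uniform pair $(t_1,t_2)$ changes the probability of success by at most $2^{-u}$. After the replacement, $t_2$ is uniform given Eve's view. Acceptance requires it to be a root of the nonconstant polynomial $w+w'+\sum_i(\sigma_i+\sigma_i')t^i$, of degree at most $k$. So this case contributes at most $(k+1)2^{-u}$. \hfill$\Box$

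\section{Lower bound on the entropy loss of one-message protocols}\label{sc.4}

The next theorem assumes nothing about the structure of the protocol. In particular, Bob need not recover $X$.

\begin{thm}\label{th.low}
Let $\cB\subseteq\F$ be nonempty, $\log|\cB|\le h\le k-4$ and $I^{adm}\le10^{-3}$. Suppose that a one-message protocol with $\ell\ge4$ has $P_e\le\frac1{16}$, $I\le I^{adm}$ and impersonation probability at most $P_d^{adm}$ for every source in $\cS(\cB,h)$. Then
$$\ell\le h-\log|\cB|-\log\frac1{P_d^{adm}}-\log\frac1{I^{adm}}+12.$$
\end{thm}

We shall place Eve's noise on about $2^h/|\cB|$ random translates of $\cB$. Each translate gives her a candidate string on which to run Bob's algorithm. On average at most a fraction $P_d^{adm}$ of the wrong candidates accept the message, and secrecy requires about $1/I^{adm}$ of these for each key value.
\medskip

{\em Proof.} {\em Step 1: secrecy as a seminorm.} The law of $(X,F,K_A)$ is the same for all additive sources. Put
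$$w(x,f,\kappa)=\pr{X=x,F=f,K_A=\kappa}-2^{-\ell}\pr{X=x,F=f},$$
and for a real function $\nu$ on $\F$ define the seminorm
$$\|\nu\|=\sum_{z,f,\kappa}\Big|\sum_n\nu(n)\,w(z+n,f,\kappa)\Big|.$$
Let $\nu$ be a distribution with $\max\nu\le2^{-h}$. The source with $N\sim\nu$, an independent uniform $D\in\cB$ and constant $\Omega$ belongs to $\cS(\cB,h)$. For it, $\|\nu\|$ is the $L^1$ distance between $(Z,F,K_A)$ and the same triple with an independent uniform key. Pinsker's inequality gives
\begin{equation}
\|\nu\|\le\eta,\qquad\mbox{where }\eta=\sqrt{2I^{adm}\ln2}<\tfrac18.\label{eq.eta}
\end{equation}
This applies in particular to the uniform distribution $\nu_0$.

Let $\cE_+,\cE_-$ be sets of size at most $2^{h+1}$, and put $a_\pm=2^{-h-1}|\cE_\pm|$. The distributions $\nu_\pm=2^{-h-1}\one_{\cE_\pm}+(1-a_\pm)\nu_0$ are bounded by $2^{-h}$, and
$$2^{-h-1}(\one_{\cE_+}-\one_{\cE_-})=\nu_+-\nu_-+(a_+-a_-)\nu_0.$$
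Therefore
\begin{equation}
\|\one_{\cE_+}-\one_{\cE_-}\|\le6\eta\,2^h.\label{eq.signed}
\end{equation}

{\em Step 2: random translates with random signs.} Let $L=\lceil2^h/|\cB|\rceil$, so that
$$(L-1)|\cB|<2^h\le L|\cB|\le2^{h+1}.$$
Choose independently uniform $m_1,\ldots,m_L\in\F$, uniform signs $\varepsilon_1,\ldots,\varepsilon_L$, and $L$ copies of Bob's coins. Let $B_i(y,f)$ be Bob's output with the $i$-th copy. Let $\cE_i$ consist of the points of $m_i+\cB$ that lie in no $m_{i'}+\cB$ with $i'\ne i$. These sets are disjoint. By~(\ref{eq.signed}), the function $\nu=(L|\cB|)^{-1}\sum_i\varepsilon_i\one_{\cE_i}$ always has $\|\nu\|\le6\eta$.

For each $(z,f,\kappa)$ define
$$\xi_i=\frac1{L|\cB|}\sum_{n\in\cE_i}w(z+n,f,\kappa),\qquad J=\{i:\ B_i(z+m_i,f)=\kappa\},$$
and put $Q=2^{h-\ell}P_d^{adm}/|\cB|$. Khintchine's inequality with the constant of~\cite{szarek}, followed by the Cauchy--Schwarz inequality, gives
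$$\Ex_\varepsilon\Big|\sum_i\varepsilon_i\xi_i\Big|\ge\Big(\frac12\sum_i\xi_i^2\Big)^{1/2}\ge\frac{\one\{|J|\le1+4Q\}}{\sqrt{2(1+4Q)}}\sum_{i\in J}\xi_i.$$
We sum over $(z,f,\kappa)$ and average over the translates and the coins:
\begin{equation}
6\eta\ge\frac\Sigma{\sqrt{2(1+4Q)}},\qquad\Sigma=\Ex\sum_{z,f,\kappa}\one\{|J|\le1+4Q\}\sum_{i\in J}\xi_i.\label{eq.Sigma}
\end{equation}

{\em Step 3: $\Sigma\ge\frac12$.} Independently of the choices in Step~2, draw $(X,F,K_A)$ and an independent uniform $D\in\cB$. Put
$$Y_i=X+D+m_1+m_i,\qquad K_i=B_i(Y_i,F).$$
Thus $Y_1=X+D$ is a genuine input of Bob, while $Y_2,\ldots,Y_L$ are independent, uniform and independent of $(X,D,F,K_A)$. Let $\mathcal A$ be the event that $K_1$ is not a rejection, that $m_1+D\in\cE_1$, and that at most $4Q$ indices $i\ge2$ have $K_i=K_1$.

By symmetry, $\Sigma$ is $L$ times the contribution of $i=1$. In that contribution write $n=m_1+d$ with $d\in\cB$, and substitute $x=z+m_1+d$. The two terms of $w$ then give
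$$\Sigma=\pr{\mathcal A,\ K_A=K_1}-2^{-\ell}\pr{\mathcal A}.$$
The event $\{\mathcal A,\ K_A=K_1\}$ can fail only in one of three ways.
\begin{itemize}
\item $K_1\ne K_A$. This has probability at most $\frac1{16}$.
\item $m_1+D\in m_i+\cB$ for some $i\ge2$. This has probability at most $(L-1)|\cB|2^{-k}\le\frac1{16}$.
\item More than $4Q$ indices $i\ge2$ have $K_i=K_A$. By~(\ref{eq.eta}), replacing $K_A$ with an independent uniform key changes this probability by at most $\eta/2\le\frac1{16}$. Sending a fixed message is an impersonation, so Bob accepts any fixed message on a uniform input with probability at most $P_d^{adm}$. After the replacement, the expected number of such indices is thus at most $(L-1)P_d^{adm}2^{-\ell}\le Q$. Markov's inequality bounds this case by $\frac14+\frac1{16}$.
\end{itemize}
Together with $2^{-\ell}\le\frac1{16}$, these bounds give $\Sigma\ge\frac12$.

Now~(\ref{eq.Sigma}) yields $1+4Q\ge1/(288\eta^2)\ge1/(400I^{adm})$. Since $1\le1/(1000I^{adm})$, we obtain $Q\ge3/(8000I^{adm})>2^{-12}/I^{adm}$, which is the assertion. \hfill$\Box$
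\medskip

Comparison with~(\ref{eq.ach}) gives the following.

\begin{corol}
Assume the conditions of Theorem~\ref{th.main}, with $h\le k-4$ and $I^{adm}\le10^{-3}$. No one-message protocol for $\cS(\cB,h)$ with $P_e\le\frac1{16}$, $I\le I^{adm}$ and $P_d\le P_d^{adm}$ exceeds the key length of the $\beta_{inv}$-protocol by more than $18+r-\log|\cB|$ bits. For a full set of coset leaders the gap is at most $18$ bits.
\end{corol}

\begin{rmk}
The impersonation requirement cannot be dropped from Theorem~\ref{th.low}. For $\cB=\{0\}$, the $\beta_{inv}$-protocol with $r=\tau=0$ has no message to substitute and loses at most $\log(1/I^{adm})+4$ bits.
\end{rmk}

\section{Key rates under the condition of binary symmetric channels}\label{sc.5}

Let $N_A,N_B,N_E$ be independent memoryless noises with error probabilities $\pi_A,\pi_B,\pi_E$, and let $\Omega$ be constant. As in~\cite{ykmb}, $p_m$, $p_w^A$ and $p_w^B$ denote the bit disagreement probabilities of $(X,Y)$, $(X,Z)$ and $(Y,Z)$. If $\max(\pi_A,\pi_B)<\pi_E\le\frac12$, then $p_m<p_w^A,p_w^B\le\frac12$, and the one-way key capacity against a passive adversary is $g(p_w^A)-g(p_m)$~\cite{ac}. That an active adversary need not reduce the key rate in this range goes back to~\cite{mw}. We show that one inversion suffices for this when $g(p_m)<\frac12$, with any linear code close enough to capacity.

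\begin{thm}\label{th.bsc}
Let $\max(\pi_A,\pi_B)<\pi_E\le\frac12$, $0<g(p_m)<\frac12$ and $0<R<g(p_w^A)-g(p_m)$. There are $\epsilon,c_0>0$ such that the following holds for all large $k$. Suppose that $r\le k(g(p_m)+\epsilon)$, and that a deterministic decoder recovers $D$ from $C(D)$ except with probability $P_0$. Then, for suitable $\cB$ and $\tau$, the $\beta_{inv}$-protocol with $\ell=\lfloor Rk\rfloor$ has $I\le2^{-c_0k}$ and $P_e,P_d\le2P_0+2^{-c_0k}$.
\end{thm}

{\em Proof.} Let $\cB$ consist of the correctly decoded patterns whose weight is within $\epsilon k$ of $p_mk$. Then $\pr{D\notin\cB}\le P_0+2e^{-2\epsilon^2k}$. With $\lambda(p)=\log\frac{1-p}p$, each element of $\cB$ has probability at most $2^{-k(g(p_m)-\epsilon\lambda(p_m))}$.

To estimate $\gamma$, put $N'=N+D=Y+Z$. Since $p_w^A>p_m$, we can enlarge the probability space, independently in each position, so that $N=\tilde D+W$. Here $\tilde D$ and $W$ are independent memoryless noises with parameters $p_m$ and some $\theta\in(0,\frac12]$, and $(\tilde D,W)$ is conditionally independent of $N'$ given $N$. Take $\cG=\{D\in\cB,\ \tilde D\in\cB\}$, so that $\pr{\overline{\cG}}\le2\pr{D\notin\cB}$.

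The bits $W_i$ and $N_i$ are dependent, and the zero-mean functions of a bit form a one-dimensional space. So there is a constant $a$ such that the variables
$$\zeta_i=N_i'-p_w^B-a(W_i-\theta)$$
have mean zero given $N$. Given $N$ they are also independent and bounded.

Let $e(c)$ attain the maximum in~(\ref{eq.gamma}), and put $e=e(C(N))$ and $s_i=(-1)^{e_i}$. Since $p_w^B\le\frac12$,
$$|e+N'|=\sum_i(e_i+s_iN_i')\ge kp_w^B+\sum_is_i\zeta_i+a\sum_is_i(W_i-\theta).$$
Let $\Delta=(p_w^B-p_m)/3$ and $\epsilon\le\Delta$. If $e+N'\in\cB$, then one of the last two terms is at most $-\Delta k$. By Hoeffding's inequality there is $c_1>0$, depending only on the channels, such that this has probability at most $2^{-c_1k}$ for the first term given $N$, and for the second term with any fixed signs.

The signs in the second term actually depend on $C(N)$. But for each $c$ and each value of $W$, at most one $\tilde D\in\cB$ gives $C(N)=c$. Summing over $c$, we get
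$$\gamma\le2^{-c_1k}+2^r\,2^{-k(g(p_m)-\epsilon\lambda(p_m))}\,2^{-c_1k}\le2^{1-c_1k/2}$$
as soon as $\epsilon(1+\lambda(p_m))\le c_1/2$.

Take $\epsilon$ so small that also $\delta=\frac12-g(p_m)-\epsilon>0$ and
$$R+\epsilon\left(3+\lambda(p_w^A)\right)\le g(p_w^A)-g(p_m).$$
Take $\tau=\lfloor c_2k\rfloor$ with $c_2=\min(\epsilon,\delta/8,c_1\delta/40)$. For large $k$, Theorem~\ref{th.gen}(c) gives the bound on $P_d$.

For the leakage, use Theorem~\ref{th.gen}(a) with the event $|N|\ge(p_w^A-\epsilon)k$. It fails with probability at most $e^{-2\epsilon^2k}$ and allows $h=k(g(p_w^A)-\epsilon\lambda(p_w^A))$. Hence $I\le ke^{-2\epsilon^2k}+2^{3-\epsilon k}$. \hfill$\Box$
\medskip

As an example, take the requirements of~\cite{ykmb}: $p_m=0.01$, $p_w^A=p_w^B=0.2$, $I^{adm}=10^{-30}$, and all admissible probabilities equal to $10^{-5}$. Choose
$$k=10^4,\qquad r=1202,\qquad\tau=18,\qquad\ell=4890.$$
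\begin{itemize}
\item There are at most $2^{kg(0.016)}<2^{1184}$ patterns of weight at most $160$, and $\pr{|D|>160}<e^{-15.3}$ by Chernoff's bound. Let $\cB$ consist of those whose check value is shared with no other such pattern. Averaging over linear maps shows that some $C$ has $P_e\le\pr{D\notin\cB}\le e^{-15.3}+2^{-18}<4.1\cdot10^{-6}$. As in~\cite{ykmb}, this code comes from random coding.
\item With $\cG=\{D\in\cB\}$ we have $\gamma\le2^r|\cB|\,0.8^k<2^{-833}$. Theorem~\ref{th.gen}(b) with $j=10$ gives $P_d\le4.1\cdot10^{-6}+2^{-18}+2^{-160}<10^{-5}$.
\item The event $|N|\ge1500$ fails with probability less than $e^{-83}$ and allows $h=6219$. Theorem~\ref{th.gen}(a) gives $I\le4890\,e^{-83}+2^{-106}<10^{-30}$.
\end{itemize}
The key rate is $0.489$. For these channels the best rates in~\cite{ykmb}, which are limits as $\ell\to\infty$, are about $0.476$ with hashing and $0.241$ with extractors. Passing those limits is due to the standard step of discarding atypical noise. What inversion contributes is that the seed and the authentication together cost only the $18$ tag bits.

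\section{Conclusions}\label{sc.6}

For additive noise, and within the range of Theorem~\ref{th.main}, one need not choose between a long seed for hashing and a shorter one for extraction. A single inversion supplies both the authenticator and the key, also when the entropy rate is far below $1/2$. Theorem~\ref{th.low} shows that, for the class $\cS(\cB,h)$, little else can be saved with one message except by a better error correcting code. Table~\ref{tb.1} collects the bounds.

\begin{table}[h]
\caption{Entropy loss for $\cS(\cB,h)$, under the conditions of the stated theorems}\label{tb.1}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|}\hline
Protocol & Loss $h-\ell$ & Theorem\\ \hline
$\beta_{inv}$ & $<r+\log\frac1{P_d^{adm}}+\log\frac1{I^{adm}}+6$ & \ref{th.main}\\ \hline
$\alpha_{inv}$, key disclosed & $r+O\big(\frac1\delta\log\frac k{P_d^{adm}}+\log\frac1{I^{adm}}\big)$ & \ref{th.post}\\ \hline
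Any, with one message & $\ge\log|\cB|+\log\frac1{P_d^{adm}}+\log\frac1{I^{adm}}-12$ & \ref{th.low}\\ \hline
\end{tabular}
\end{table}

The lower bound concerns protocols that serve the whole class, and says nothing about a protocol designed for one known noise law. We leave two questions open. The restriction $|\cB|\le2^{(1/2-\delta)k}$ comes from the square root in Weil's bound, and we do not know whether inversion remains secure beyond it. Nor have we shown that the $\beta_{inv}$-protocol itself resists deception after the key is disclosed.

\begin{thebibliography}{99}
\bibitem{maurer} U. Maurer, ``Secret key agreement by public discussion from common information,'' {\em IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{ac} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' {\em IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{mw} U. Maurer and S. Wolf, ``Secret-key agreement over unauthenticated public channels, Parts I--III,'' {\em IEEE Trans. Inf. Theory}, vol.~49, 2003.
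\bibitem{ykmb} V. Yakovlev, V. Korzhik, G. Morales-Luna and M. Bakaev, ``Key distribution protocols based on extractors under the condition of noisy channels in the presence of an active adversary,'' arXiv:1005.3184, 2010.
\bibitem{ykm} V. Yakovlev, V. Korzhik and G. Morales-Luna, ``Key distribution protocols based on noisy channels in presence of an active adversary: Conventional and new versions with parameter optimization,'' {\em IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{dkkrs} Y. Dodis, B. Kanukurthi, J. Katz, L. Reyzin and A. Smith, ``Robust fuzzy extractors and authenticated key agreement from close secrets,'' {\em IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{pjs} S. Panja, S. Jiang and R. Safavi-Naini, ``A one-way secret key agreement with security against active adversaries,'' arXiv:2302.13176, 2023.
\bibitem{dw} Y. Dodis and D. Wichs, ``Non-malleable extractors and symmetric key cryptography from weak secrets,'' in {\em Proc. STOC}, 2009.
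\bibitem{bdkos} X. Boyen, Y. Dodis, J. Katz, R. Ostrovsky and A. Smith, ``Secure remote authentication using biometric data,'' in {\em Proc. EUROCRYPT}, 2005.
\bibitem{cdfpw} R. Cramer, Y. Dodis, S. Fehr, C. Padr\'o and D. Wichs, ``Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors,'' in {\em Proc. EUROCRYPT}, 2008.
\bibitem{rw} R. Renner and S. Wolf, ``Unconditional authenticity and privacy from an arbitrarily weak secret,'' in {\em Proc. CRYPTO}, 2003.
\bibitem{nyberg} K. Nyberg, ``Differentially uniform mappings for cryptography,'' in {\em Proc. EUROCRYPT}, 1993.
\bibitem{cds} S. Chanson, C. Ding and A. Salomaa, ``Cartesian authentication codes from functions with optimal nonlinearity,'' {\em Theoret. Comput. Sci.}, vol.~290, 2003.
\bibitem{ds} Y. Dodis and A. Smith, ``Correcting errors without leaking partial information,'' in {\em Proc. STOC}, 2005.
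\bibitem{cher} M. Cheraghchi, F. Didier and A. Shokrollahi, ``Invertible extractors and wiretap protocols,'' arXiv:0901.2120, 2009.
\bibitem{bt} M. Bellare and S. Tessaro, ``Polynomial-time, semantically-secure encryption achieving the secrecy capacity,'' arXiv:1201.3160, 2012.
\bibitem{raz} R. Raz, ``Extractors with weak random seeds,'' in {\em Proc. STOC}, 2005.
\bibitem{dlwz} Y. Dodis, X. Li, T. D. Wooley and D. Zuckerman, ``Privacy amplification and non-malleable extractors via character sums,'' arXiv:1102.5415, 2011.
\bibitem{rt} J. Radhakrishnan and A. Ta-Shma, ``Bounds for dispersers, extractors, and depth-two superconcentrators,'' {\em SIAM J. Discrete Math.}, vol.~13, 2000.
\bibitem{dors} Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith, ``Fuzzy extractors: How to generate strong keys from biometrics and other noisy data,'' {\em SIAM J. Comput.}, vol.~38, 2008.
\bibitem{mm} C. J. Moreno and O. Moreno, ``Exponential sums and Goppa codes: I,'' {\em Proc. Amer. Math. Soc.}, vol.~111, 1991.
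\bibitem{bbcm} C. H. Bennett, G. Brassard, C. Cr\'epeau and U. Maurer, ``Generalized privacy amplification,'' {\em IEEE Trans. Inf. Theory}, vol.~41, 1995.
\bibitem{frs} B. Fuller, L. Reyzin and A. Smith, ``When are fuzzy extractors possible?'' in {\em Proc. ASIACRYPT}, 2016.
\bibitem{szarek} S. J. Szarek, ``On the best constants in the Khinchin inequality,'' {\em Studia Math.}, vol.~58, 1976.
\end{thebibliography}

\end{document}
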